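\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs,enumerate,float,hyperref}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\begin{document}
\title{An Analytical Framework for the Nonlinear Group Best-Worst Method and the Limits of Its Closed-Form Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nonlinear best-worst method has a closed-form solution for one pairwise comparison system, obtained for every scale by Ratandhara and Kumar. It covers a group only when all members name the same best and worst criteria and their judgments are merged beforehand. We remove both restrictions. For any connected collection of weighted comparisons, we first express the optimal objective value through the cycles of the comparison graph, and obtain the optimal interval-weights and a unique best optimal weight set. We then determine exactly when a closed form exists. Let $h$ be the number of criteria named best plus the number named worst. If there are more than $h$ criteria, the largest algebraic degree of the optimal value is exactly $h$, and the Galois group $S_h$ occurs. With at least six criteria, the model is solvable by radicals if and only if $h\leq4$, and by square roots if and only if all decision-makers agree on the best and the worst criterion. Thus two decision-makers always admit a closed form, while three need not, even on the Saaty scale. Furthermore, we give a linear-time computation of the optimal value for groups of fixed size and derive the consistency index of a group. Numerical examples illustrate the results.
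\end{abstract}

\section{Introduction}
Multi-Criteria Decision-Making (MCDM) studies choices that must balance several competing criteria. Most of its methods need a weight for each criterion, and these weights are often elicited from a group of Decision-Makers (DMs) whose opinions differ.

In the Best-Worst Method (BWM) of Rezaei \cite{R15}, a DM names a best and a worst criterion and compares the remaining criteria with these two. The original model, called the nonlinear BWM, minimizes the largest absolute difference between a weight ratio and the corresponding comparison. Brunelli and Rezaei \cite{BR} measured the difference multiplicatively instead. Safarzadeh et al.\ \cite{SKR} formulated group models, one of which minimizes the maximum deviation. Atan and Temur \cite{AT} gave linear programs for the multiplicative group model in which the DMs may select different best and worst criteria.

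Since the nonlinear BWM may have many optimal weight sets, Rezaei \cite{R16} described them by interval-weights. Wu et al.\ \cite{Wu} found formulas for these intervals and singled out a best optimal weight set. Ratandhara and Kumar \cite{RK} showed that those formulas can fail outside the Saaty scale, and proved a formula for the optimal objective value that holds on every scale. To our knowledge, theirs is the most general analytical solution of the nonlinear model. It treats a group by first merging the individual judgments into a single system.

This leaves the following gaps.
\begin{enumerate}[(i)]
\item No analytical solution is available when the judgments of the DMs are kept separate, or when the DMs name different best or worst criteria.
\item It is not known for which groups a closed-form solution can exist.
\item The Consistency Index (CI) of one DM does not bound the optimal value of a group.
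\end{enumerate}

In this work, we extend the main theorem of \cite{RK} to every connected collection of weighted comparisons (Theorems \ref{cycle} and \ref{best}). We characterize the collections that are solvable by radicals and those that are solvable by square roots (Theorem \ref{graph}). Our principal result gives the exact algebraic degree of the model for every number of criteria, every number of DMs and every selection of best and worst criteria (Theorem \ref{group}). It shows that our formulas are in radicals for every group that has such formulas at all. The obstruction in the remaining groups already occurs on the Saaty scale (Theorem \ref{saaty}).

Several of our tools are established ones. The cycle criterion for the feasibility of bounds on ratios is Gallai's theorem on potentials \cite[Chapter 8]{Sch} in multiplicative form; for such bounds in pairwise comparisons, see Salo and H\"am\"al\"ainen \cite{SH} and Hlad\'ik and \v{C}ern\'y \cite{HC}. Elsner and van den Driessche \cite{ED} and Krivulin \cite{Kr} used cycles and paths to minimize the largest \emph{relative} error. There the optimum comes from a geometric mean along a cycle, so it is always given by radicals. Our selection of a best weight set follows the max-balancing of Schneider and Schneider \cite{SS}, and \'Agoston and Csat\'o \cite{AC} applied a lexicographic rule to incomplete comparison matrices. The linear-time computation uses the prune-and-search method of Megiddo \cite{Me}. Bajaj \cite{Ba} used Galois theory to exclude closed forms in geometric optimization.

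Section 2 collects definitions and earlier results, and Section 3 illustrates the gaps. Section 4 develops the framework, covering weights, closed forms, consistency and numerical examples. Section 5 concludes.

\section{Preliminaries}
This section fixes the notation and recalls the model together with its known solution.

\subsection{Basic Concepts and Results}
Let $C=\{1,\ldots,n\}$, $n\geq3$, be the set of criteria. A \emph{weight set} is a vector $W=(w_1,\ldots,w_n)$ of positive numbers with sum $1$. As the constraints below involve only ratios, we often specify weights up to a common factor.

A Pairwise Comparison System (PCS) with best criterion $b$ and worst criterion $w\neq b$ consists of positive vectors $A_b=(a_{b1},\ldots,a_{bn})$ and $A_w=(a_{1w},\ldots,a_{nw})^T$ with $a_{bb}=a_{ww}=1$. On the Saaty scale, the entries belong to $\{1,\ldots,9\}$.

\begin{definition}
A PCS is \emph{admissible} if $1\leq a_{bi},a_{iw}\leq a_{bw}$ for all $i\in C$.
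\end{definition}

Admissibility is assumed only where stated. A number is \emph{expressible by radicals} if it can be obtained from the data by arithmetic operations and extraction of possibly complex roots. Expressibility by square roots is defined likewise. We say that an algebraic number \emph{has Galois group} $S_d$ if its minimal polynomial over $\mathbb Q$ has degree $d$ and Galois group $S_d$. We use the following known results.
\begin{enumerate}[(F1)]
\item The roots of a polynomial of degree at most $4$ (at most $2$) are expressible by radicals (square roots) in its coefficients. Over $\mathbb Q$, a number with Galois group $S_d$ is not expressible by radicals if $d\geq5$, nor by square roots if $d\geq3$. No number of degree $3$ is expressible by square roots.
\item (Hilbert; see \cite[Chapter 9]{La} and \cite[Chapter 3]{Se}.) Let $P\in\mathbb Q[a_1,\ldots,a_N][x]$ have degree $d$ and Galois group $S_d$ over $\mathbb Q(a_1,\ldots,a_N)$. The rational points at which $P$ specializes to a polynomial of degree $d$ with Galois group $S_d$ are dense in $\mathbb R^N$.
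\item (Dedekind.) If a monic integer polynomial is, modulo a prime, a product of distinct irreducible factors, then its Galois group contains a permutation whose cycle lengths are their degrees.
\item (Selmer \cite{Sel}, Osada \cite{Os}.) For $d\geq2$, the polynomial $y^d-y-1$ is irreducible over $\mathbb Q$ with Galois group $S_d$.
\end{enumerate}

\subsection{Nonlinear BWM for a Group}
Let $E_1,\ldots,E_m$ be the DMs. Each $E_k$ has an importance $\lambda_k>0$, selects a best criterion $b(k)$ and a worst criterion $w(k)$, and supplies a PCS $(A_b^k,A_w^k)$. The maximum deviation model is the following problem over weight sets.
\begin{equation}\label{model}
\begin{split}
&\min\epsilon\quad\text{subject to:}\\
&\lambda_k\left|\frac{w_{b(k)}}{w_i}-a^k_{bi}\right|\leq\epsilon,\qquad
\lambda_k\left|\frac{w_i}{w_{w(k)}}-a^k_{iw}\right|\leq\epsilon\qquad\text{for all } i\in C,\ 1\leq k\leq m.
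\end{split}
\end{equation}
For $m=1$ and $\lambda_1=1$, this is the model of \cite{R15}. We denote the optimal objective value by $\epsilon^*$. The values of $w_i$ over all optimal weight sets form the \emph{optimal interval-weight} of criterion $i$. Put
\[
C_b=\{b(1),\ldots,b(m)\},\qquad C_w=\{w(1),\ldots,w(m)\},\qquad h=|C_b|+|C_w|.
\]

\subsection{The Existing Analytical Framework}
\begin{theorem}[{\cite[Theorem 2]{RK}}]\label{old}
Let $m=1$, $\lambda_1=1$ and $D=C\setminus\{b,w\}$. Then $\epsilon^*=\max\{\epsilon_i,\epsilon_{i,j}:i,j\in D\}$, where
\[
\epsilon_i=\left|\frac{a_{bi}+a_{iw}+1-\sqrt{(a_{bi}+a_{iw}+1)^2-4(a_{bi}a_{iw}-a_{bw})}}{2}\right|,\qquad
\epsilon_{i,j}=\frac{|a_{bi}a_{iw}-a_{bj}a_{jw}|}{a_{bi}+a_{iw}+a_{bj}+a_{jw}}.
\]
\end{theorem}
In this setting, all optimal weight sets share the ratio $w_b/w_w$, and exactly one of them minimizes the larger of the two deviations at every $i\in D$ \cite[Proposition 2 and Theorem 3]{RK}. It is called the best optimal weight set. The largest $\epsilon^*$ over admissible PCSs with $a_{bw}=M$ is, for $n\geq4$ \cite[Section 4.2]{RK},
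\begin{equation}\label{oldci}
\text{CI}=\max\left\{\frac{2M+1-\sqrt{8M+1}}{2},\ \frac{M-1}{2}\right\}.
\end{equation}
The Consistency Ratio is $\text{CR}=\epsilon^*/\text{CI}$.

\section{Research Gap}
The examples below use admissible PCSs on the Saaty scale, with all $\lambda_k=1$. Their optimal values are derived in Section 4.4.

(i)\quad\textbf{Groups with different best or worst criteria:}

\textbf{Example 1:} Let $n=5$, and let two DMs give the following judgments.
\[
\begin{array}{llll}
E_1:&(b,w)=(1,5),&A_b^1=(1,2,2,4,7),&A_w^1=(7,6,4,2,1)^T,\\
E_2:&(b,w)=(2,5),&A_b^2=(1,1,3,4,7),&A_w^2=(7,7,3,2,1)^T.
\end{array}
\]
The vectors $A_b^1$ and $A_b^2$ refer to different criteria, so they cannot be averaged entrywise. Theorem \ref{old} gives $0.5949$ and $0.2984$ for the separate DMs, whereas the group has $\epsilon^*=3-\sqrt[3]{10}\approx0.8456$. No formula built from square roots, as Theorem \ref{old} is, can produce this number.

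(ii)\quad\textbf{Groups without a closed-form solution:}

\textbf{Example 2:} Let $n=6$, and let three DMs give the following judgments.
\[
\begin{array}{llll}
E_1:&(b,w)=(1,6),&A_b^1=(1,2,2,2,2,2),&A_w^1=(2,2,2,2,2,1)^T,\\
E_2:&(b,w)=(2,5),&A_b^2=(1,1,2,2,2,2),&A_w^2=(2,2,2,2,1,1)^T,\\
E_3:&(b,w)=(3,6),&A_b^3=(1,1,1,2,2,2),&A_w^3=(2,2,2,2,2,1)^T.
\end{array}
\]
Here $\epsilon^*\approx0.7737$ is not expressible by radicals. An extension of Theorem \ref{old} must therefore also say which groups have a closed form.

(iii)\quad\textbf{Failure of the existing CI for groups:}

Every DM in Example 2 has $a_{bw}=2$, for which equation \eqref{oldci} gives $0.5<\epsilon^*$. The resulting CR would exceed $1$.

\section{An Analytical Framework for the Nonlinear Group BWM}
In this section, we solve a model containing problem \eqref{model}, decide when its solution has a closed form, and compute the CI.

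\subsection{Calculation of Weights}
\begin{definition}
A \emph{comparison graph} is a finite loopless directed multigraph on $C$ that is connected when directions are ignored. Each arc $e=(i,j)$ carries a \emph{value} $a_e>0$ and a \emph{tolerance} $t_e\geq0$, and we write $r_e=w_i/w_j$. An arc is \emph{fixed} if $t_e=0$ and \emph{free} otherwise. We require that some weight set has $r_e=a_e$ on all fixed arcs.
\end{definition}
We study the problem
\begin{equation}\label{general}
\min\epsilon\quad\text{subject to:}\quad\epsilon\geq0,\quad|r_e-a_e|\leq t_e\epsilon\ \text{ for every arc } e.
\end{equation}
Problem \eqref{model} is the case in which $E_k$ contributes the $2n-3$ arcs $(b(k),i)$ and $(i,w(k))$, each with tolerance $1/\lambda_k$. In that graph, for $i\neq j$,
\begin{equation}\label{arcs}
\text{there is an arc }(i,j)\quad\Longleftrightarrow\quad i\in C_b\ \text{ or }\ j\in C_w.
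\end{equation}

An arc $e=(i,j)$ gives two \emph{steps}. At a level $x\geq0$, the forward step from $i$ to $j$ has \emph{gain} $a_e+t_ex$. The backward step from $j$ to $i$ has gain $1/(a_e-t_ex)$, read as $\infty$ if $a_e\leq t_ex$. A weight set satisfies the constraints with $\epsilon=x$ if and only if
\begin{equation}\label{step}
w_u/w_v\leq g\quad\text{for every step from $u$ to $v$, where $g$ is its gain at $x$.}
\end{equation}
Walks and paths may use steps of both kinds, and the gain of a walk is the product of the gains of its steps. A \emph{cycle} $\Gamma$ is a nonempty closed walk that repeats no arc and, apart from its return, no vertex. Thus the reverse of a cycle is a cycle, and two arcs with the same ends form a cycle. Let $\Gamma^+$ and $\Gamma^-$ be the sets of arcs traversed forward and backward, let $g_\Gamma(x)$ be the gain, and put
\begin{equation}\label{poly}
P_\Gamma(x)=\prod_{e\in\Gamma^-}(a_e-t_ex)-\prod_{e\in\Gamma^+}(a_e+t_ex).
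\end{equation}
Let $\epsilon_\Gamma=0$ if $P_\Gamma(0)\leq0$. Otherwise, let $\epsilon_\Gamma$ be the smallest positive root of $P_\Gamma$.

\begin{proposition}\label{root}
The number $\epsilon_\Gamma$ exists, and for $x\geq0$ we have $g_\Gamma(x)\geq1$ if and only if $x\geq\epsilon_\Gamma$. If $\epsilon_\Gamma>0$, then $g_\Gamma(\epsilon_\Gamma)=1$ and $\Gamma$ contains a free arc.
\end{proposition}
\begin{proof}
The function $g_\Gamma$ is nondecreasing. If $P_\Gamma(0)\leq0$, then $g_\Gamma(0)\geq1$ and there is nothing more to show. Otherwise $g_\Gamma(0)<1$. A cycle of fixed arcs has gain $1$, so $\Gamma$ contains a free arc.

Let $\tau$ be the least $a_e/t_e$ over the free arcs of $\Gamma^-$, or $\infty$ if there are none. On $[0,\tau)$, the function $g_\Gamma$ is finite, continuous and strictly increasing, and it tends to $\infty$. It therefore takes the value $1$ exactly once. On this interval, $g_\Gamma(x)=1$ is equivalent to $P_\Gamma(x)=0$.
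\end{proof}

\begin{theorem}\label{cycle}
For every comparison graph, problem \eqref{general} has an optimal solution, and the following statements hold.
\begin{enumerate}
\item $\epsilon^*=\max_\Gamma\epsilon_\Gamma$, where the maximum is over all cycles and is $0$ if there are none.
\item If $\epsilon_\Gamma=\epsilon^*>0$, then every optimal weight set has $r_e=a_e+t_e\epsilon^*$ on $\Gamma^+$ and $r_e=a_e-t_e\epsilon^*$ on $\Gamma^-$.
\item Let $p_{ij}$ be the least gain at level $\epsilon^*$ of a path from $i$ to $j$, with $p_{ii}=1$. A weight set is optimal if and only if $w_i/w_j\leq p_{ij}$ for all $i,j$. With $1/\infty=0$, the end points of the optimal interval-weight of criterion $i$ are
\begin{equation}\label{interval}
w_i^{l*}=\Bigl(\sum_{j\in C}p_{ji}\Bigr)^{-1},\qquad w_i^{u*}=\Bigl(\sum_{j\in C}\frac1{p_{ij}}\Bigr)^{-1}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
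Put $x^*=\max_\Gamma\epsilon_\Gamma$. If some weight set is feasible at level $x$, multiplying \eqref{step} along a cycle gives $g_\Gamma(x)\geq1$. Hence $x\geq x^*$ by Proposition \ref{root}.

Now evaluate the gains at $x^*$, and replace every infinite step gain by a number $L$. For large $L$, every cycle has gain at least $1$, and so does every walk that goes along one arc and back. Any closed walk splits into walks of these two kinds. Consequently, the least gain $p^L_{ij}$ of a path from $i$ to $j$ is also the least gain of a walk from $i$ to $j$. For a step from $u$ to $v$ with gain $g$, we obtain
\[
p^L_{ui}\leq g\,p^L_{vi},\qquad p^L_{iv}\leq p^L_{iu}\,g.
\]
So, for each $i$, both vectors $(p^L_{ji})_{j\in C}$ and $(1/p^L_{ij})_{j\in C}$ satisfy \eqref{step} at $x^*$. This proves statement 1.

If $\epsilon_\Gamma=\epsilon^*>0$, then both sides of \eqref{step} have product $1$ along $\Gamma$. Each of these inequalities is therefore an equality, which is statement 2.

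Multiplying \eqref{step} along paths gives $w_i/w_j\leq p_{ij}$, and the converse holds because every step is a path. The optimal weight sets thus form a convex set, so each weight ranges over an interval. Summing $w_i/p_{ij}\leq w_j\leq p_{ji}w_i$ over $j$ gives $w_i^{l*}\leq w_i\leq w_i^{u*}$. After normalization, the $i$th entries of the two vectors above tend to these bounds as $L\to\infty$.
\end{proof}

A cycle with $\epsilon_\Gamma=\epsilon^*$ is called \emph{critical}. For one DM, the only cycles are the triangles on $b,i,w$ and the quadrilaterals on $b,i,w,j$. Their equations are
\[
(a_{bi}\pm x)(a_{iw}\pm x)=a_{bw}\mp x,\qquad (a_{bi}+x)(a_{iw}+x)=(a_{bj}-x)(a_{jw}-x),
\]
so statement 1 reduces to Theorem \ref{old}. The model of \cite{RK} for tied best or worst criteria is also included: join the tied criteria by fixed arcs of value $1$.

From now on, the given tolerances are positive. We say that $W$ is \emph{tight on $\Gamma$ at level $x$} if $r_e=a_e+t_ex$ on $\Gamma^+$ and $r_e=a_e-t_ex$ on $\Gamma^-$. In that case $g_\Gamma(x)=1$, and hence $\epsilon_\Gamma=x$. Therefore,
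\begin{equation}\label{cert}
\text{if $W$ is feasible at level $x$ and tight on a cycle at that level, then }\epsilon^*=x.
\end{equation}

To select one optimal weight set, arrange the deviations $|r_e-a_e|/t_e$ in nonincreasing order. We call a weight set \emph{best} if this sequence is lexicographically smallest. Consider the following procedure, repeated while a free arc remains.

\textbf{Step 1:} Solve the current problem by Theorem \ref{cycle}. If its optimal value is $0$, fix all free arcs at their values and stop.

\textbf{Step 2:} Otherwise, choose a critical cycle and fix its arcs at the ratios in statement 2. Then fix every free arc whose ends are joined by a path of fixed arcs, at the ratio this path prescribes.

\begin{theorem}\label{best}
The procedure stops after at most $n-1$ rounds. The weight set $\widehat W$ determined by the final fixed arcs is optimal, and it is the only best weight set.
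\end{theorem}
\begin{proof}
By Theorem \ref{cycle}, every optimal solution of a round gives the newly fixed arcs their prescribed ratios. So the next problem is well defined and has no larger optimal value, and each of its optimal solutions is optimal for the preceding round.

At the start of a round, every free arc joins different components of the graph of fixed arcs. Each round fixes at least one free arc, by Proposition \ref{root}, so there are at most $n-1$ rounds. By connectedness, the final ratios determine one weight set $\widehat W$, which is optimal in every round.

Let $W\neq\widehat W$, and take the first round that fixes an arc on which their ratios differ. Then $W$ and $\widehat W$ agree on all arcs fixed earlier, but $W$ is not optimal in this round. So the largest deviation on the arcs that are free in this round is strictly greater for $W$, while the deviations on all other arcs coincide. The lexicographic order of two sorted sequences is decided by the largest number whose multiplicities in them differ. Hence the sequence of $W$ is the larger one.
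\end{proof}

For one DM, the ratios $w_i/w_w$, $i\in D$, vary independently once $w_b/w_w$ is known. So $\widehat W$ minimizes the larger deviation at each $i\in D$, and it is the best optimal weight set of \cite{Wu,RK}.

The formula of Theorem \ref{old} has quadratically many terms, and a group has still more cycles. The next result avoids listing them.

\begin{proposition}\label{linear}
Fix $m$. In problem \eqref{model}, $O(n)$ arithmetic operations, comparisons and square roots suffice either to detect that $\epsilon^*=0$ or to find $O(1)$ arcs that contain a critical cycle.
\end{proposition}
\begin{proof}
Put $H=C_b\cup C_w$. A \emph{link} is a walk with both ends in $H$ that consists of one step, or of two steps through a vertex outside $H$. There are $O(n)$ links. Sort them into $O(1)$ classes by their first vertex, last vertex and sequence of step directions.

Every arc meets $H$, so every cycle is made of at most $|H|$ links. Thus $x\geq\epsilon^*$ if and only if all closed walks of at most $|H|$ links have gain at least $1$ at $x$. This test needs only a link of least gain in each class, and so its cost is linear in the number of links. Test $x=0$, and assume that $\epsilon^*>0$.

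We maintain an interval $I=(\alpha,\beta]$ containing $\epsilon^*$, and a set of links that includes, for every $x\in I$, a link of least gain in each class. Tests in $I$ need only these links. Initially all links are kept, $\alpha=0$ and $\beta=\max_e|a_e-1|/t_e$.

Pair the links within each class. The \emph{breakpoints} of a pair are the zeros of its at most four denominators $a_e-t_ex$, and the roots of the polynomial obtained by equating the two gains and clearing denominators, unless this polynomial is zero. The two links have the same step directions, so the polynomial has degree at most $2$. Hence a pair has at most six breakpoints.

Test the median of the breakpoints interior to $I$ and shrink $I$ accordingly, four times in succession. At most $1/16$ of the breakpoints remain interior to $I$, so at least half of the pairs have none there. In each such pair, by continuity, one link has gain at least that of the other throughout $I$. Discard it. The number of links in excess of one per class falls by at least a quarter. Medians can be found in linear time \cite{Bl}, so repeating this until each class has one link costs $O(n)$.

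For each $x\in(\alpha,\epsilon^*)$, the remaining links contain a closed walk of gain less than $1$. Their arcs therefore contain a cycle with $\epsilon_\Gamma>x$. There are finitely many cycles, so one of these is critical.
\end{proof}

\subsection{Existence of Closed-Form Solutions}
Fix a comparison graph with positive rational tolerances, and let the values vary. We call the model \emph{solvable by radicals} if, for all values, $\epsilon^*$, the end points \eqref{interval} and the best weights are expressible by radicals. Solvability by square roots is defined likewise. Note that if $\epsilon^*$ is not expressible in one of these ways, then neither is any optimal weight set, since $\epsilon^*=|r_e-a_e|/t_e$ for some arc $e$.

\subsubsection{Arbitrary Comparison Graphs}
Let $\omega=\max_\Gamma|\Gamma^-|$, with $\omega=0$ if there are no cycles. Since cycles can be reversed, $\omega$ also bounds $|\Gamma^+|$. Let $d_\Gamma$ be the degree of $P_\Gamma$ when the values are indeterminates. Then $d_\Gamma=\max\{|\Gamma^+|,|\Gamma^-|\}$, with one exception: if $|\Gamma^+|=|\Gamma^-|$ is even and $\prod_{\Gamma^+}t_e=\prod_{\Gamma^-}t_e$, then $d_\Gamma=|\Gamma^-|-1$.

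\begin{proposition}\label{generic}
Let $|\Gamma^-|\geq|\Gamma^+|$. The Galois group of $P_\Gamma$ over the rational function field $\mathbb Q(a_e:e\in\Gamma)$ is $S_{d_\Gamma}$.
\end{proposition}
\begin{proof}
Write $f=|\Gamma^-|$, $q=|\Gamma^+|$ and $d=d_\Gamma$, and assume $d\geq2$. After rescaling the indeterminates, $P_\Gamma$ is a rational multiple of
\[
P=\prod_{i=1}^f(x-\alpha_i)-c\prod_{j=1}^q(x-\beta_j),\qquad c\in\mathbb Q\setminus\{0\}.
\]
Let $K_0=\mathbb Q(\beta_1,\ldots,\beta_q)$, $K=K_0(\alpha_1,\ldots,\alpha_f)$ and $K_1=K_0(\sigma_1,\ldots,\sigma_f)$, where the $\sigma_i$ are the elementary symmetric polynomials of the $\alpha_i$. The coefficient of $x^f$ in $P$ is rational. For $i\geq1$, the coefficient of $x^{f-i}$ is $\pm\sigma_i$ plus an element of $K_0$, so these $f$ coefficients are algebraically independent generators of $K_1$ over $K_0$. Whether $d=f$ or $d=f-1$, it follows that $P$ is a general polynomial of degree $d$, with Galois group $S_d$ over $K_1$.

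The extension $K/K_1$ is Galois, so the group of $P$ over $K$ is normal in $S_d$. Suppose that it is a proper subgroup. Every proper normal subgroup of $S_d$ consists of even permutations. So the discriminant of $P$ is a square in $K$, and by unique factorization it equals $Q^2$ with $Q\in K_0[\alpha_1,\ldots,\alpha_f]$. Each permutation of the $\alpha_i$ sends $Q$ to $\pm Q$. They cannot all fix $Q$, because the discriminant is not a square in $K_1$. Hence one of them sends $Q$ to $-Q$, and so $Q(0,\ldots,0)=0$.

At $\alpha_1=\cdots=\alpha_f=0$, the polynomial becomes $P_0=x^f-c\prod_j(x-\beta_j)$, which still has degree $d$. Thus $P_0$ has a repeated root. This is false if $q=0$. If $q\geq1$, put $R=\prod_{j\geq2}(x-\beta_j)$. Then
\[
P_0=(x^f-cxR)+c\beta_1R
\]
is linear in $\beta_1$, with coprime coefficients in $\mathbb Q(\beta_2,\ldots,\beta_q)[x]$. By Gauss's lemma it is irreducible over $K_0$, and so it has no repeated root. This contradiction completes the proof.
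\end{proof}

\begin{proposition}\label{perturb}
Let $|\Gamma^-|\geq|\Gamma^+|$. Suppose that $W$ is tight on $\Gamma$ at a level $x_0>0$ and that $|r_e-a_e|<t_ex_0$ on every other arc. Then the values on $\Gamma$ can be replaced by arbitrarily close rational values for which $\epsilon^*$ has Galois group $S_{d_\Gamma}$.
\end{proposition}
\begin{proof}
Near $x_0$, the gain $g_\Gamma(x)$ is strictly increasing in $x$ and jointly continuous in $x$ and the values. After a small change of the values on $\Gamma$, it therefore equals $1$ at some $x_1$ close to $x_0$. The step gains along $\Gamma$ at $x_1$ have product $1$, so they are the successive ratios of weights on the vertices of $\Gamma$, which can be taken close to the old weights. Keep all other weights.

The strict inequalities off $\Gamma$ persist, so $\epsilon^*=x_1$ by \eqref{cert}. Thus $\epsilon^*$ is a root of $P_\Gamma$ throughout a neighborhood of the given values on $\Gamma$. The result now follows from Proposition \ref{generic} and (F2).
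\end{proof}

\begin{theorem}\label{graph}
For every comparison graph with positive rational tolerances, the following statements hold.
\begin{enumerate}
\item For each cycle $\Gamma$, there are rational values $a_e>1$ for which $\epsilon^*$ has Galois group $S_{d_\Gamma}$.
\item The model is solvable by radicals if and only if $\omega\leq4$, and by square roots if and only if $\omega\leq2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Reverse $\Gamma$ if necessary, so that $|\Gamma^-|\geq|\Gamma^+|$, and choose $x_0$ with $t_ex_0>1$ for all $e$. Since $\Gamma^-$ is nonempty, the arcs of $\Gamma^+$ form a forest. So there is a weight set with $r_e>1+t_ex_0$ on $\Gamma^+$. Put $a_e=r_e-t_ex_0$ on $\Gamma^+$ and $a_e=r_e+t_ex_0$ on $\Gamma^-$. Give every other arc a rational value slightly below $r_e+t_ex_0$. All values exceed $1$, and Proposition \ref{perturb} gives statement 1.

In every round of the procedure of Theorem \ref{best}, each polynomial \eqref{poly} has degree at most $\omega$. Its coefficients lie in the field generated by the data and the optimal values of the earlier rounds. The end points \eqref{interval} and the best weights are rational expressions in the data and these optimal values. So (F1) gives both sufficiency claims.

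Conversely, take $\Gamma$ with $|\Gamma^-|=\omega$. Then $d_\Gamma=\omega$, or $\omega$ is even and $d_\Gamma=\omega-1$. Hence $\omega\geq5$ implies $d_\Gamma\geq5$, and $\omega\geq3$ implies $d_\Gamma\geq3$. Statement 1 and (F1) give both necessity claims.
\end{proof}

\subsubsection{Groups of Decision-Makers}
\begin{theorem}\label{group}
Fix $n\geq3$, any number of DMs with rational importances, and their best and worst criteria. Put
\[
d=\begin{cases}\min\{h,n-1\}&\text{if } C_b\cap C_w=\emptyset,\\ \min\{h,n\}&\text{otherwise.}\end{cases}
\]
Then the following statements hold for problem \eqref{model}.
\begin{enumerate}
\item For all rational PCSs, $\epsilon^*$ has degree at most $d$. For some rational PCSs, it has Galois group $S_d$.
\item The model is solvable by radicals if and only if $d\leq4$, and by square roots if and only if $d\leq2$.
\end{enumerate}
\end{theorem}
\begin{proof}
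By Theorems \ref{cycle} and \ref{graph}, it is enough to show that $\omega\leq d$ and to find a cycle with $|\Gamma^-|=d>|\Gamma^+|$.

The arcs of $\Gamma^-$ have distinct tails and distinct heads. By \eqref{arcs}, each has its tail in $C_b$ or its head in $C_w$. Hence $|\Gamma^-|\leq h$. Also $|\Gamma^-|\leq n$, with equality only for a directed cycle through all criteria. If $C_b\cap C_w=\emptyset$, no arc leaves $C_w$, so there is no such cycle. Thus $\omega\leq d$. For the construction, there are two cases.
\begin{enumerate}[(i)]
\item $C_b\cap C_w=\emptyset$

List the elements of $C_b$, starting with $b(1)$; then one criterion outside $C_b\cup C_w$, if there is one; then the elements of $C_w$, ending with $w(1)$. The list has $d+1$ entries. By \eqref{arcs}, there is an arc from each entry to every later one. Traverse $(b(1),w(1))$ forward and return backward through the list. This cycle has $|\Gamma^+|=1$ and $|\Gamma^-|=d\geq2$.

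\item $C_b\cap C_w=\{z_1,\ldots,z_s\}$ with $s\geq1$

Since $b(k)\neq w(k)$ for all $k$, both $C_b$ and $C_w$ have at least two elements, and so $d\geq3$. Arrange $z_1,\ldots,z_s$, then $C_b\setminus C_w$, then $C_w\setminus C_b$ around a circle. By \eqref{arcs}, these $h-s$ criteria form a directed cycle. It has $s$ arcs whose tail is in $C_b$ and whose head is in $C_w$: the arcs $(z_l,z_{l+1})$ for $l<s$, and the arc leaving the last element of $C_b$. Any unused criterion can be inserted into such an arc. Making $\min\{s,n-h+s\}$ insertions, into different arcs, gives a directed cycle of length $d$. Traversed backward, it has $|\Gamma^-|=d$ and $|\Gamma^+|=0$.\qedhere
\end{enumerate}
\end{proof}

For $n\geq6$, the two conditions read $h\leq4$ and $h=2$. In particular, every pair of DMs has a solution by radicals, and square roots suffice exactly when all DMs agree on the best and the worst criterion. The next theorem shows that these limits are not caused by unusual comparison values.

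\begin{theorem}\label{saaty}
In the setting of Theorem \ref{group}, let all $\lambda_k=1$. Then the following statements hold.
\begin{enumerate}
\item If $C_b\cap C_w=\emptyset$ and $2\leq s\leq d$, there are admissible PCSs with entries in $\{1,2\}$ for which $\epsilon^*=2-y$, where $y$ is the positive root of $y^s+y-4$. This number has degree $s$, and for $s=5$ it has Galois group $S_5$.
\item If $C_b\cap C_w\neq\emptyset$, there are PCSs with entries in $\{1,2,3\}$ for which $\epsilon^*$ has Galois group $S_d$.
\item If $C_b\cap C_w\neq\emptyset$, there are admissible rational PCSs for which $\epsilon^*$ has Galois group $S_3$. If also $h\geq5$ and $n\geq6$, the same holds with $S_5$.
\end{enumerate}
Hence statement 2 of Theorem \ref{group} remains true for PCSs on the Saaty scale. For $n\geq6$, it also remains true for admissible PCSs.
\end{theorem}
\begin{proof}
\emph{Statement 1.} From the list in case (i) above, take a sublist $i_0=b(1),i_1,\ldots,i_s=w(1)$, and put $\ell(i_j)=j$. For a criterion outside the sublist, let $\ell$ be $0$ on $C_b$, $s$ on $C_w$, and $1$ otherwise. Give an arc $(i,j)$ the value $2$ if $\ell(i)<\ell(j)$, and the value $1$ otherwise. Every element of $C_b$ has smaller $\ell$ than every element of $C_w$, so $a_{bw}^k=2$ for all $k$ and the PCSs are admissible.

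Note that $1<y<2$. Put $x=2-y$ and $w_i=y^{-\ell(i)}$. An arc of value $2$ has its ratio in $[y,y^s]=[2-x,2+x]$. No arc goes from $C_w$ to $C_b$, so none goes from $\ell=s$ to $\ell=0$. An arc of value $1$ therefore satisfies
\[
1\geq r_e\geq y^{1-s}=\frac{2-x}{2+x}\geq1-x.
\]
So these weights are feasible at level $x$. They are tight on the cycle that traverses $(i_0,i_s)$ forward and returns through the sublist. By \eqref{cert}, $\epsilon^*=2-y$.

All complex roots of $y^s+y-4$ have modulus greater than $1$. If it were a product of two nonconstant monic integer polynomials, both constant terms would thus be $\pm2$, and the coefficient of $y$ would be even. Hence it is irreducible. Moreover,
\[
y^5+y-4\equiv(y^2-5y-2)(y^3+5y^2+y+2)\pmod{13}.
\]
Modulo $13$, $y^5+y$ takes only the values $0,\pm1,\pm2,\pm3,\pm5$. So neither factor has a root, and both are irreducible. By (F3), the Galois group contains a permutation with cycle lengths $2$ and $3$, whose cube is a transposition. A transitive subgroup of $S_5$ containing a transposition is $S_5$.

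\emph{Statement 2.} Let $i_0,i_1,\ldots,i_{d-1}$ be the directed cycle from case (ii). Give its arc $(i_{d-1},i_0)$ the value $3$, its other arcs the value $2$, and all remaining arcs the value $1$. Let $y>1$ satisfy $y^d=y+1$, and put $x=2-1/y>1$. Give $i_j$ the weight $y^j$ and all other criteria the weight $1$.

The ratios along the cycle are $1/y=2-x$ and $y^{d-1}=1+1/y=3-x$. All ratios lie in $(0,2)$, so every remaining arc has deviation less than $1<x$. By \eqref{cert}, $\epsilon^*=2-1/y$, and (F4) applies.

\emph{Statement 3.} Number the DMs so that the (best, worst) pairs of $E_1$ and $E_2$ are $(u,z)$ and $(z,v)$, where $u=v$ is allowed. If $h\geq5$, some DM $E_3$ has a pair $(u',v')$ with $u'\notin\{u,z\}$ or $v'\notin\{z,v\}$. Reversing all arcs and inverting all weights interchanges best and worst without changing $\epsilon^*$ or admissibility, so we may assume $u'\notin\{u,z\}$. If $u=v$, we may also assume $v'\neq z$, by interchanging $E_1$ and $E_2$.

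For $S_3$ use the first row of Table \ref{cases}, and for $S_5$ use whichever of the other four rows applies. In each row, $i$ and $j$ are further criteria, distinct from each other and from the other vertices of the walk.
\begin{table}[H]
\centering
\caption{Cycles for statement 3 of Theorem \ref{saaty}\label{cases}}
\begin{tabular}{llll}
\toprule
Case&Directed walk&DMs owning its arcs&Order of weights\\
\midrule
Any&$u,i,z,u$&$1,1,2$&$u,i,z$\\
$u'=v$&$u,i,z,j,v,u$&$1,1,2,2,3$&$u,i,z,j,v$\\
$u=v=v'$&$u,i,z,u',j,u$&$1,1,2,3,3$&$u',j,u,i,z$\\
$u=v$, $v'\notin\{u,z\}$&$u,i,z,u',v',u$&$1,1,2,3,2$&$u',u,i,z,v'$\\
$u,z,v,u'$ distinct&$u',u,i,z,j,v$&$3,1,1,2,2$&$u',u,i,z,j,v$\\
\bottomrule
\end{tabular}
\end{table}
The arcs of the walk form $\Gamma^-$. In the last row, $\Gamma^+$ consists of the arc $(u',v)$ of $E_2$; in the other rows it is empty. Give the criteria in the last column strictly decreasing weights from $2$ to $1$, and all other criteria the weight $1$. In the last row, raise the weight of $u'$ to $5$. Every ratio then lies in $(0,5]$.

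An arc $(b(k),l)$ has a smaller ratio than $(b(k),w(k))$ when $w_l>w_{w(k)}$, and an arc $(l,w(k))$ does when $w_l<w_{b(k)}$. Reading each row in this way shows that every arc of $\Gamma^-$ either is the best-to-worst arc of its owner or has a strictly smaller ratio than that arc.

Put $a_e=r_e+3$ on $\Gamma^-$ and $a_e=r_e-3=2$ on $\Gamma^+$. Off $\Gamma$, give the best-to-worst arc of each DM a rational value slightly below $r_e+3$, and every other arc the value $5/2$. All values exceed $1$, and the best-to-worst value of each DM is strictly larger than that DM's other values. So the PCSs remain admissible under small changes. Proposition \ref{perturb} applies with $x_0=3$, and $d_\Gamma$ is $3$ in the first row and $5$ in the others.

The final assertions follow from (F1), taking $s=3$ and $s=5$ in statement 1.
\end{proof}

\subsection{Consistency Analysis}
Let all $\lambda_k=1$, and fix the best and worst criteria of the DMs. We define the CI of the group as the supremum of $\epsilon^*$ over admissible PCSs with $a^k_{bw}=M$ for all $k$, where $M>1$.

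\begin{proposition}\label{ci}
Let $m\geq2$. If $h=2$, the CI is given by equation \eqref{oldci} for every $n\geq3$. If $h\geq3$, then $\mathrm{CI}=M-1$.
\end{proposition}
\begin{proof}
Let $h=2$. By Proposition \ref{root}, $\epsilon_\Gamma$ is largest when the values on $\Gamma^+$ are smallest and those on $\Gamma^-$ are largest. The cycles are pairs of parallel arcs, triangles and quadrilaterals. Two best-to-worst arcs give $0$. Any other parallel pair, and any quadrilateral, gives $M-x=1+x$, that is, $x=(M-1)/2$.

The two directions of a triangle give $(M-x)^2=M+x$ and $M-x=(1+x)^2$. The smallest positive root of the first equation is $(2M+1-\sqrt{8M+1})/2$. That of the second is at most $(M-1)/2$, because $(1+x)^2\geq1+x$. Theorem \ref{cycle} now gives \eqref{oldci}.

Let $h\geq3$. Equal weights show that $\epsilon^*\leq M-1$. Two distinct elements of $C_b$, or of $C_w$, are joined by two opposite arcs, and both may have the value $M$. The resulting equation $(M-x)^2=1$ gives $\epsilon_\Gamma=M-1$.
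\end{proof}

By Theorem \ref{cycle} and Proposition \ref{ci}, the CR of such a group lies in $[0,1]$ and can be computed from the judgments before any weights are known.

\subsection{Numerical Examples}
We now return to the examples of Section 3.

\textbf{Example 1:} Here $h=3$. Let $\Gamma$ traverse the arc $(1,5)$ of $E_1$ forward, and the arcs $(3,5)$ of $E_1$, $(2,3)$ of $E_2$ and $(1,2)$ of $E_1$ backward. Then
\[
P_\Gamma(x)=(4-x)(3-x)(2-x)-(7+x)=(3-x)^3-10.
\]
Put $u=\sqrt[3]{10}$, so that $\epsilon_\Gamma=3-u$. Tightness on $\Gamma$ gives
\[
w_1:w_2:w_3:w_5=(10-u):(u^2+u):(u+1):1.
\]
Substitution shows that the remaining constraints hold at this level exactly when $(10-u)/(7-u)\leq w_4/w_5\leq u$. By \eqref{cert}, $\epsilon^*=3-\sqrt[3]{10}$.

In the second round, only the arcs at criterion $4$ are free. The optimal value is $0.2867$, attained on $(1,4)$ and $(2,4)$ at $w_4/w_5=(10+u^2)/8$. Table \ref{ex} lists the weights. By Proposition \ref{ci}, $\text{CR}=\epsilon^*/6\approx0.1409$.
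\begin{table}[H]
\centering
\caption{Weights for Example 1\label{ex}}
\begin{tabular}{ccc}
\toprule
Criterion&Interval-weight&Best weight\\
\midrule
$1$&$[0.3745,0.3843]$&$0.3804$\\
$2$&$[0.3244,0.3329]$&$0.3295$\\
$3$&$[0.1506,0.1545]$&$0.1529$\\
$4$&$[0.0793,0.1028]$&$0.0887$\\
$5$&$[0.0477,0.0490]$&$0.0485$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Example 2:} Here $h=5$, and the PCSs are those of statement 1 of Theorem \ref{saaty} with $s=5$ and $\ell(i)=i-1$. So $\epsilon^*=2-y\approx0.7737$, where $y^5+y=4$. The critical cycle passes through all criteria. The only optimal weight set is therefore proportional to $(y^5,y^4,y^3,y^2,y,1)$, and is approximately
\[
(0.2614,\ 0.2132,\ 0.1738,\ 0.1417,\ 0.1156,\ 0.0943).
\]
Neither $\epsilon^*$ nor this weight set is expressible by radicals. Proposition \ref{ci} gives $\text{CI}=1$, so $\text{CR}\approx0.7737$.

\section{Conclusions and Future Directions}
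This study extends the analytical solution of the nonlinear BWM from one PCS to arbitrary groups and arbitrary comparison graphs. Cycles determine the optimal objective value, paths determine the interval-weights, and at most $n-1$ applications of the cycle formula give the unique best weight set. The algebraic degree is governed by the number of different best and worst criteria. With at least six criteria, a solution by radicals exists exactly when $|C_b|+|C_w|\leq4$.

Some questions remain open. When a criterion is best for one DM and worst for another, we have established the two thresholds for admissible PCSs with $n\geq6$ and equal importances, but not the exact largest degree over such PCSs. It would also be useful to have an explicit CI for DMs with unequal importances or unequal best-to-worst values, and to find the corresponding thresholds for the group model based on total deviation.

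\end{document}
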